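\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newcommand{\etal}{\emph{et al.}\xspace}
\newcommand{\vwsp}{\textsc{Valued WSP}\xspace}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\begin{document}

\title{Valued Workflow Satisfiability with User-Independent Constraints:\\ A Proof without Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steps of a workflow have to be shared among users, subject to an authorisation policy and to constraints.
In the \emph{valued workflow satisfiability problem} (\vwsp), each user is charged for the set of steps she receives, violated constraints incur further charges, and the total is to be minimised.
Crampton, Gutin and Karapetyan proved that an instance with $k$ steps, $n$ users and $m$ user-independent constraints can be solved in time $2^{k\log k}(k+n+m)^{O(1)}$, provided that the weights can be evaluated in polynomial time.
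Their proof solves a weighted bipartite matching problem for every partition of the steps.
We obtain the same theorem from one branching rule, using no matching algorithm and no other auxiliary result.
The rule is correct by the pigeonhole principle, and its search tree has at most $k^k$ leaves by the binomial theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A business process, such as the approval of a payment, is usually divided into steps that are carried out by several people.
The system that runs such a \emph{workflow} must decide who does what.
Two kinds of rule limit its choice.
An authorisation policy says which steps are open to each user, and constraints relate the users of different steps: the person who requests a payment, for instance, should not be the one who approves it.
Many constraints, this one among them, are \emph{user-independent}, meaning that they are unaffected when the users are renamed.

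Sometimes the rules cannot all be obeyed.
For such cases, Crampton, Gutin and Karapetyan~\cite{CrGuKa15} put a price on violations and asked for a cheapest assignment, calling the resulting problem \vwsp.
Their main theorem states that, for user-independent constraints and weights computable in polynomial time, the problem can be solved in time $2^{k\log k}$ up to a polynomial factor, where $k$ is the number of steps.
The theorem has since served as a tool for other problems in access control~\cite{CrEiGuKaMa21,CrGuMa19}.
Its proof groups assignments by the partition they induce on the steps and reduces the search within each group to minimum-weight bipartite matching.
It then calls on the Hungarian method~\cite{Ku55} and on an algorithm for generating partitions~\cite{Er88}.

Our contribution is a proof that needs none of these ingredients.
The whole algorithm is the following rule.
\begin{quote}
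While $r>0$ steps remain, fix one of them, guess the set $T$ of all steps performed by its user, and try giving $T$ to each of the $r$ unused users who are cheapest for $T$.
\end{quote}
The rule loses nothing, because the other remaining steps are too few to occupy all $r$ of these users.
Restricting attention to a few good users is a known idea (see Section~\ref{sec:related}).
What we add is the observation that, if the shortlist shrinks with the number of remaining steps, exhaustive search already meets the bound $k^k=2^{k\log k}$.
The gain is in the proof: we do not claim a faster algorithm.

Section~\ref{sec:background} defines the problem.
Section~\ref{sec:solving} contains the proof, followed by some comments on the algorithm.
Sections~\ref{sec:related} and~\ref{sec:conclusion} compare the argument with earlier ones.

\section{Background and Problem Statement}\label{sec:background}

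We use the model of~\cite{CrGuKa15}, leaving out the order in which steps are executed, since it has no effect on the weights.
All logarithms are to base $2$.

\subsection{WSP}

Throughout, $S$ is a set of $k\geqslant1$ \emph{steps}, $U$ is a set of $n\geqslant1$ \emph{users}, $A\subseteq S\times U$ is an \emph{authorisation policy} and $C$ is a set of $m$ \emph{constraints}.
A constraint is a condition on the users assigned to some of the steps.

\begin{df}
A \emph{plan} is a map $\pi$ from a subset of $S$ to $U$; it is \emph{complete} when every step is assigned.
A user $u$ is \emph{idle} in $\pi$ if $\pi^{-1}(u)=\emptyset$.
\end{df}

The \emph{workflow satisfiability problem} (WSP) asks for a complete plan $\pi$ that meets every constraint and has $(s,\pi(s))\in A$ for all $s\in S$.
Following Wang and Li~\cite{WaLi10}, we take $k$ as the parameter.
A version of the problem is then \emph{fixed-parameter tractable} (FPT) if it has an algorithm with running time $f(k)(k+n+m)^{O(1)}$ for a computable function $f$.

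\subsection{Valued WSP}

In the valued problem, each constraint $c$ gives every complete plan $\pi$ an integer weight $w_c(\pi)$, which is zero if $\pi$ meets $c$ and positive if it does not.
The policy is priced by a \emph{set-authorisation function} $\omega:2^S\times U\to\mathbb{Z}$.
The value $\omega(T,u)$ is zero if $u$ is authorised for all steps in $T$ and positive otherwise; in particular, $\omega(\emptyset,u)=0$.
It need not be additive or monotone in $T$.
For a complete plan $\pi$, put
\[
 w_C(\pi)=\sum_{c\in C}w_c(\pi)
 \qquad\text{and}\qquad
 w_A(\pi)=\sum_{u\in U}\omega(\pi^{-1}(u),u).
\]

\begin{center}
\fbox{\begin{tabular}{@{}r@{~}l@{}}
\multicolumn{2}{@{}l}{\textsc{Valued WSP}}\\
\emph{Input:} & Steps $S$, users $U$, weighted constraints $C$ and a set-authorisation function $\omega$.\\
\emph{Output:} & A complete plan $\pi$ of least weight $w(\pi)=w_C(\pi)+w_A(\pi)$.
\end{tabular}}
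\end{center}

\noindent We call such a plan \emph{optimal}.

\section{Solving Valued WSP by Branching}\label{sec:solving}

Section~\ref{sec:proof} proves the theorem in full.
Nothing in Section~\ref{sec:algorithm} is needed for the proof.

\subsection{User-Independent Constraints and Shortlists}\label{sec:proof}

The weighted constraints are \emph{user-independent} if $w_C(\theta\circ\pi)=w_C(\pi)$ for all complete plans $\pi$ and all permutations $\theta$ of $U$.
As in~\cite{CrGuKa15}, we assume that the weights are \emph{computable in polynomial time}: each value $w_C(\pi)$ or $\omega(T,u)$ can be found in time $(k+n+m)^{O(1)}$.

If a plan $\pi$ assigns no step of $T$, we write $\pi[T\to u]$ for the extension of $\pi$ that gives $T$ to $u$.
A \emph{completion} of $\pi$ is a complete plan that extends $\pi$ and gives the additional steps only to users who are idle in $\pi$.

\begin{thm}[Crampton, Gutin and Karapetyan~{\cite[Theorem 1]{CrGuKa15}}]\label{thm:main}
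For user-independent constraints and weights computable in polynomial time, \vwsp can be solved in time $2^{k\log k}(k+n+m)^{O(1)}$, and is therefore FPT.
\end{thm}

\begin{proof}
We define a tree of plans, whose root is the empty plan.
Let $\pi$ be a node, let $R$ be the set of steps it leaves unassigned, and let $r=|R|$.
If $r=0$ or no user is idle in $\pi$, then $\pi$ is a leaf.
Otherwise, fix $s\in R$.
For each $T$ with $s\in T\subseteq R$, let the \emph{shortlist} $L_T$ consist of the $r$ users $u$ idle in $\pi$ for which $\omega(T,u)$ is smallest.
(Break ties arbitrarily, and take all idle users if there are fewer than $r$.)
The children of $\pi$ are the plans $\pi[T\to u]$, over all such $T$ and all $u\in L_T$.
The algorithm returns a complete plan of least weight in the tree.

\smallskip
\emph{The tree contains an optimal plan.}
The root has an optimal completion, so it is enough to show that if a node $\pi$ with $r>0$ has an optimal completion $\tau$, then some child of $\pi$ has one too.
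Let $v=\tau(s)$ and $T=\tau^{-1}(v)$, so that $v$ is idle in $\pi$ and $s\in T\subseteq R$.
If $v\in L_T$, then $\tau$ is a completion of the child $\pi[T\to v]$.
If $v\notin L_T$, then $L_T$ has $r$ members, and $\tau$ gives them steps only from $R\setminus T$.
As $|R\setminus T|<r$, some $u\in L_T$ is idle in $\tau$.
Interchange $u$ and $v$ in $\tau$.
This preserves $w_C$, by user-independence, and changes $w_A$ by $\omega(T,u)-\omega(T,v)$, which is at most $0$ because $u$ was shortlisted and $v$ was not.
The result is an optimal completion of the child $\pi[T\to u]$.

\smallskip
\emph{The tree has at most $k^k$ leaves.}
We show by induction that the subtree of a node with $r$ unassigned steps has at most $r^r$ leaves, where $0^0=1$.
This holds for a leaf.
At any other node, $\binom{r-1}{j}$ of the sets $T$ leave exactly $j$ steps unassigned, and each gives at most $r$ children.
The number of leaves is therefore at most
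\[
 r\sum_{j=0}^{r-1}\binom{r-1}{j}j^j
 \;\leqslant\;
 r\sum_{j=0}^{r-1}\binom{r-1}{j}(r-1)^j
 \;=\;r\cdot r^{r-1}\;=\;r^r .
\]

The depth is at most $k$, so there are at most $(k+1)k^k=(k+1)2^{k\log k}$ nodes.
Each shortlist is found by sorting at most $n$ weights and yields at least one child.
Hence a depth-first traversal takes polynomial time per node.
\end{proof}

Gutin and Wahlstr\"om~\cite{GuWa16} showed that, under the Strong Exponential Time Hypothesis, even unweighted WSP with user-independent constraints has no algorithm with running time $2^{ck\log k}(k+n+m)^{O(1)}$ for a constant $c<1$.
Under that hypothesis, then, plain branching attains the best possible constant in the exponent.

\subsection{The Shortlist Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:extend} carries out the traversal.
It stores only the current branch and the best plan reported so far, so it runs in polynomial space.

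\begin{algorithm}[htb]
\caption{$\mathit{extend}(\pi)$. Call it on the empty plan and keep the lightest plan reported.}
\label{alg:extend}
$R\gets$ the set of steps not assigned by $\pi$\;
\uIf{$R=\emptyset$}{report $\pi$\;}
\ElseIf{some user is idle in $\pi$}{
  choose any $s\in R$\;
  \ForEach{$T$ with $s\in T\subseteq R$}{
    $L_T\gets$ the $|R|$ idle users $u$ with least $\omega(T,u)$, or all idle users if there are fewer\;
    \lForEach{$u\in L_T$}{$\mathit{extend}(\pi[T\to u])$}
  }
}
\end{algorithm}

The shortlists have to shrink, because shortlists of fixed length $k$ would miss the bound of Theorem~\ref{thm:main}.
To see this, take $k=16j$ and $n\geqslant2k$.
The number of partitions of $S$ into $j$ pairs and $k-2j$ singletons is
\[
 \frac{k(k-1)\cdots(k-2j+1)}{2^j\,j!}\;\geqslant\;\frac{(k/2)^{2j}}{(2j)^j}\;=\;(2k)^j .
\]
Each of them would produce $k^{k-j}$ leaves, for a total of at least $2^{k/16}k^k$.

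The tree is built without consulting the constraints and without adding weights, so it serves other objectives as well.
An \emph{improvement} of a complete plan moves the whole non-empty set $T$ of steps of some user $v$ to an idle user $u$ with $\omega(T,u)\leqslant\omega(T,v)$.

\begin{prop}\label{prop:general}
Let $\Phi$ map complete plans to a partially ordered set, and suppose that $\Phi(\tau')\leqslant\Phi(\tau)$ whenever $\tau'$ is obtained from $\tau$ by an improvement.
Then, for every complete plan $\sigma$, Algorithm~\ref{alg:extend} reports a plan $\pi$ with $\Phi(\pi)\leqslant\Phi(\sigma)$.
\end{prop}

\begin{proof}
In the second paragraph of the proof of Theorem~\ref{thm:main}, read ``$\tau$ is optimal'' as ``$\Phi(\tau)\leqslant\Phi(\sigma)$''.
The root has such a completion, namely $\sigma$, and the only change ever made to $\tau$ is an improvement.
\end{proof}

For example, with user-independent constraints we may take $\Phi(\pi)=w_C(\pi)+\max_{u\in U}\omega(\pi^{-1}(u),u)$, which counts only the most serious breach of the policy.
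We may also take $\Phi=(w_C,w_A)$, ordered componentwise.
The reported plans thus attain every Pareto-optimal pair of weights for the bi-objective problem of Crampton, Gutin, Karapetyan and Watrigant~\cite{CrGuKaWa17}, who proved that problem FPT for user-independent constraints.

\section{Related Work}\label{sec:related}

Cohen \etal~\cite{CoCrGaGuJo14} introduced user-independent constraints and proved the unweighted case of Theorem~\ref{thm:main}.
Their algorithm, like ours, extends a plan by giving a set of steps to a new user.
It keeps the search small by storing one plan for each \emph{pattern}, that is, each partition that a plan induces on its domain.
This calls for a table of exponential size and for a proof that one representative of each pattern suffices.
Karapetyan, Gagarin and Gutin~\cite{KaGaGu15} instead search the patterns directly and find users for each by bipartite matching.
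The proof in~\cite{CrGuKa15} is the weighted form of this approach, and its bi-objective extension~\cite{CrGuKaWa17} is also based on patterns.
These arguments all handle the plans with a common pattern together, either through a table or through a polynomial-time matching algorithm.
The proof above avoids the task: it may visit a pattern many times, and the count shows that this is affordable.

The exchange with an idle user has several precedents.
A step with at least $k$ authorised users can always be given a user of its own, a fact that goes back in this area to the treatment of separation-of-duty constraints by Wang and Li~\cite{WaLi10}.
Closest to our shortlists, Karapetyan, Parkes, Gutin and Gagarin~\cite[Section 4.2]{KaPaGuGa19} retain at most $k$ authorised users for each block of a pattern, in order to accelerate their matching routine.
The ranked version of this observation is familiar in house allocation: with $p$ applicants, a Pareto-optimal matching uses only the first $p$ entries of each preference list (see Asinowski, Keszegh and Miltzow~\cite[Section 1.1]{AsKeMi16}).

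It is also known that an optimal matching can be produced by letting the applicants choose greedily in a suitable order; see~\cite{AbSo98} for Pareto optimality and~\cite{CaRa22} for weights.
That fact offers another way to replace the Hungarian method by enumeration, but its usual proof needs an exchange along a cycle, where ours needs a single interchange.
We are not aware of an earlier proof of Theorem~\ref{thm:main} by branching alone.

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the $2^{k\log k}$ bound for \vwsp with user-independent constraints and efficiently computable weights from one interchange of users and one binomial sum.

Matchings remain the better tool for computation.
The algorithm of~\cite{CrGuKa15} examines each partition of $S$ once, so its running time is in fact governed by the Bell number $B_k$, which grows more slowly than $k!$.
Our tree meets the bound stated in the theorem but not this finer estimate: when $n\geqslant k$, the branches in which every $T$ is a singleton already contribute $k!$ leaves.
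On the other hand, the shortlist rule only ever compares two users on the same set of steps.
It may therefore be a convenient starting point for variants of \vwsp in which the choice of users for a fixed pattern is no longer a minimum-weight matching problem.

\end{document}
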